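# The attainable impedance spectra of periodic tissue made of ohmic fluids and passive membranes

Claude

*Autonomous unpublished manuscript*

## Abstract

Current-source density (CSD) analysis requires the macroscopic impedance of brain tissue, and its frequency dependence has been proposed as a way to recognize ionic diffusion. We determine exactly which spectra can arise without diffusion. The model is a three-dimensional periodic arrangement of cells, with two ohmic fluids and identical thin passive membranes. Limits of such tissues are allowed, with no lower bound on the width of the extracellular clefts. For given conductivities and volume fraction, the attainable resistivity tensors are precisely the matrix Stieltjes functions of the membrane admittance whose high-frequency conductivity obeys the classical two-phase upper bounds. For equal conductivities, we also solve the problem at given membrane area and orientation tensor. For isotropic spectra, and a cytoplasm no more conductive than the extracellular fluid, we solve it at given extracellular tortuosity. We then consider a linearized electroneutral model of ionic diffusion. Its bulk spectrum differs from all diffusion-free spectra with the same constituents if and only if it contains a relaxation slower than the membrane time constant $\tau_m$. It can always be matched without diffusion to a relative error $1/(\omega\tau_m)$.

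## I. INTRODUCTION

CSD analysis estimates the density $I_m$ of neuronal current sources from the extracellular potential $V$. At scales much larger than the microstructure, these quantities are related at angular frequency $\omega$ by

$$\nabla\cdot(\Gamma\,\nabla V)=-I_m , \tag{1}$$

where $\Gamma$ is the macroscopic admittivity and $Z=\Gamma^{-1}$ is the complex resistivity. The standard method takes $Z$ to be constant.

Bédard and Destexhe [1] developed a mean-field theory in which $Z$ depends on frequency. They associated ionic diffusion with a Warburg impedance, proportional to $1/\sqrt\omega$, and proposed to infer the nature of the medium from spectra. Some measurements support a strong frequency dependence [2], while others do not [3,4].

Such an inference needs a null hypothesis, because membranes alone make tissue dispersive. One must know which functions $Z(\omega)$ can be produced by ohmic fluids and passive membranes, over all shapes and arrangements of cells.

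Earlier work gives examples and necessary conditions. Spectra have been computed for spheroids, spheres and cables [5–7]. The macroscopic equation has been derived by homogenization [8,9], and variational bounds are known for composites with imperfect interfaces [10,11]. For two-phase composites without membranes, the effective tensor has a Stieltjes representation [12–14], and Milton proved that laminates generate all the possible functions in two dimensions [15]. The three-dimensional analogue is listed as an open problem in [16]. A recent criterion [17] takes the form of an existence test over trial microstructures and fields. For tissue with membranes, we know of no earlier characterization.

In the present paper, we give an explicit characterization for periodic three-dimensional tissues with identical passive membranes, and for their limits. It includes anisotropy and treats all frequencies at once. The main new step is a construction showing that two successive layerings reproduce, to any accuracy, any finite set of anisotropic relaxations, with the smallest possible amount of membrane when the fluids conduct equally. We then identify the exact signature of ionic diffusion in the bulk impedance of a linearized electroneutral model.

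## II. GENERAL THEORY

In this section, we define the model, state the results and give the main proofs. Three approximation lemmas and the proof of Theorem 3 are placed in the Appendix.

### A. Definitions and scales

A *tissue* is a periodic arrangement of cells, with a cubic period cell $Q$ regarded as a torus. There are finitely many cells per period. They are smooth, pairwise disjoint and diffeomorphic to closed balls, and the extracellular space is connected. The conductivity $\sigma(x)$ equals $\sigma_i>0$ in the cells and $\sigma_e>0$ outside. The membrane $\Sigma$ is the boundary of the cells. Its admittance per unit area is

$$y=g+i\omega c,\qquad g\ge0,\quad c>0 .$$

We write $A[\xi]=\xi\cdot A\xi$ for a symmetric matrix $A$, $\mathbf 1$ for the identity, $n$ for the normal to $\Sigma$, and $[\![u]\!]$ for the jump of $u$ in the direction $n$. Matrix inequalities are meant in the sense of quadratic forms. For real $y\ge0$, the macroscopic admittivity is given by the usual cell problem [9,11]:

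$$\Gamma(y)[\xi]=\min_{u\in H^1(Q\setminus\Sigma)}\frac1{|Q|}\Big(\int_Q\sigma|\xi+\nabla u|^2+y\int_\Sigma[\![u]\!]^2\Big). \tag{2}$$

The *spectrum* of the tissue is $Z(y)=\Gamma(y)^{-1}$, $y>0$. Its values at real frequencies follow by analytic continuation.

We use three descriptors of the geometry. The first is the volume fraction $\theta$ of the cells. The second is the membrane tensor

$$T=\frac1{|Q|}\int_\Sigma nn^{\mathsf T}, \tag{3}$$

whose trace $S$ is the membrane area per unit volume. The third is the conductivity $\Gamma(0)$ of the extracellular space alone. In the isotropic case, it equals $\sigma_e(1-\theta)$ divided by the square of the tortuosity.

A matrix function $Z$ is *attainable* if it is the limit, for every $y>0$, of the spectra of a sequence of tissues. It is attainable *with* given values of some descriptors if these also converge to the given values.

All spectra below are nonincreasing in $y$, with $yZ(y)$ nondecreasing. Convergence therefore needs to be checked only at rational $y$, and a diagonal argument shows that limits of attainable functions are attainable. We use this fact whenever approximations are made in succession.

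### B. The attainable spectra

Let $\sigma_A$ and $\sigma_H$ be the arithmetic and harmonic means of $\sigma_i,\sigma_e$ with weights $\theta,1-\theta$. Let $\sigma_M=\max(\sigma_i,\sigma_e)$. Consider the following condition on a positive definite matrix with eigenvalues $k_j$:

$$k_j\le\sigma_A,\qquad \sum_{j=1}^3\frac1{\sigma_M-k_j}\le\frac1{\sigma_M-\sigma_H}+\frac2{\sigma_M-\sigma_A}. \tag{4}$$

The second inequality is omitted when $\sigma_i=\sigma_e$.

**Theorem 1.** *Let $0<\theta<1$. A function $Z$ is attainable with volume fraction $\theta$ if and only if*

$$Z(y)=R+\int_{[0,\infty)}\frac{dN(\lambda)}{y+\lambda}, \tag{5}$$

*where $N$ is a positive semidefinite matrix measure for which the integral converges, $R$ is positive definite, and $R^{-1}$ satisfies (4). The periods of the tissues can be taken arbitrarily small.*

The values of $N$ need not commute, so the principal axes may turn with frequency. When the fluids conduct equally, prescribing the amount of membrane adds a single sum rule.

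**Theorem 2.** *Let $\sigma_i=\sigma_e=\sigma$, $0<\theta<1$ and $T\ge0$. A function $Z$ is attainable with $\theta$ and $T$ if and only if it has the form (5) with*

$$R=\sigma^{-1}\mathbf 1,\qquad N([0,\infty))\le T. \tag{6}$$

*The cells can be taken convex.*

If only the area $S$ is prescribed, the sum rule becomes $\operatorname{tr}N([0,\infty))\le S$.

For $\sigma_i\le\sigma_e$, a scalar matrix $k\mathbf 1$ satisfies (4) exactly when $k\le k_\theta$. Here $k_\theta$ is the Hashin–Shtrikman bound [18], defined by

$$F(k_\theta)=\theta F(\sigma_i),\qquad F(\gamma)=\frac{\sigma_e-\gamma}{2\sigma_e+\gamma}. \tag{7}$$

**Theorem 3.** *Let $\sigma_i\le\sigma_e$, $0<\theta<1$ and $\gamma_e>0$. An isotropic function $z(y)\mathbf 1$ is attainable with $\theta$ and with extracellular conductivity $\gamma_e\mathbf 1$ if and only if it has the form (5) and*

$$\gamma_e\le\frac{2(1-\theta)}{2+\theta}\,\sigma_e,\qquad \frac1{k_\theta}\le z(y)\le\frac1{\gamma_e}\quad\text{for all }y>0 .$$

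The proofs use the following classical facts on H-convergence of symmetric conductivity fields with common positive upper and lower bounds (see [19], Chapters 1 and 2).

- **(H1)** H-convergence is local and is implied by convergence almost everywhere. Suppose that $A_k$ H-converges to $A$, that $v_k\rightharpoonup v$ in $H^1$ on an open set, and that $\nabla\cdot(A_k\nabla v_k)=0$ there. Then $A_k\nabla v_k\rightharpoonup A\nabla v$.
- **(H2)** A laminate of laminates is the H-limit of finely layered polyhedral partitions with the corresponding volume fractions. These partitions depend only on the normals and the fractions.
- **(H3)** The effective conductivity of a periodic mixture of the two fluids, without membranes, satisfies (4). Every matrix satisfying (4) with equality in the second inequality is an H-limit of mixtures with local fraction $\theta$. This is due to Murat and Tartar [20] and to Lurie and Cherkaev [21].

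### C. Necessary conditions

The first lemma follows the standard spectral argument [12–14]. We state it in a form which also covers ionic diffusion.

**Lemma 1.** *Let $a,b$ be bounded nonnegative quadratic forms on a Hilbert space of states $(\xi,u)$, $\xi\in\mathbb R^3$, with $a+b$ coercive. Put $\Gamma(y)[\xi]=\min_u(a+yb)$, and suppose that $K[\xi]=\min\{a:b=0\}$ is finite for each $\xi$. Then $\Gamma^{-1}$ has the form (5) with $R=K^{-1}$.*

*Proof.* Use $a+b$ as the squared norm. Represent $a$ by an operator $0\le P\le1$, and the functional $J\cdot\xi$ by a vector $f_J$. The spectral theorem gives a positive semidefinite matrix measure $\nu$ such that

$$\Gamma(y)^{-1}[J]=\sup_{(\xi,u)}\{2J\cdot\xi-a-yb\}=\langle f_J,(P+y(1-P))^{-1}f_J\rangle=\int_{[0,1]}\frac{d\nu(p)[J]}{p+y(1-p)} . \tag{8}$$

The eigenspace $P=1$ is the kernel of $b$, so $\nu(\{1\})=K^{-1}$. On $[0,1)$, put $\lambda=p/(1-p)$ and $dN=d\nu/(1-p)$. ∎

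In (2), take $u$ modulo constants, and let $a$ and $b$ be the volume and surface terms. The form $a+b$ vanishes only at zero, so it is coercive by Rellich's theorem. The matrix $K$ is the conductivity without membranes, and it satisfies (4) by (H3).

Suppose that spectra $Z_k$ converge to $Z$. The measures in (8) have bounded mass $Z_k(1)$. They converge weakly, since a measure is determined by its transform. Hence $Z$ has the form (5), and the convergence holds locally uniformly for complex $y\notin(-\infty,0]$. In particular, it holds at every nonzero real frequency.

Along a subsequence, $K_k$ tends to a matrix $K$ satisfying (4). Since $Z(y)\ge K^{-1}$ for all $y$, we have $R^{-1}\le K$. Condition (4) is preserved when the matrix decreases. This proves necessity in Theorem 1.

Next, let $J(x)$ be a smooth periodic divergence-free field with mean $\bar J$. Integration by parts gives

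$$|Q|\,\xi\cdot\bar J=\int_QJ\cdot(\xi+\nabla u)+\int_\Sigma (J\cdot n)[\![u]\!].$$

The Cauchy–Schwarz inequality then gives Thomson's bound,

$$Z(y)[\bar J]\le\frac1{|Q|}\Big(\int_Q\sigma^{-1}|J|^2+\frac1y\int_\Sigma(J\cdot n)^2\Big). \tag{9}$$

For equal conductivities, constant fields $J$ and the choice $u=0$ in (2) yield

$$0\le Z(y)-\sigma^{-1}\mathbf 1\le T/y. \tag{10}$$

This inequality passes to limits of tissues. Letting $y\to\infty$ gives (6), which proves necessity in Theorem 2.

### D. Synthesis of relaxations by two layerings

Fix a positive definite matrix $K$. An *elementary material* has resistivity $K^{-1}+W/y$, with $W$ positive definite. It represents a conductor crossed by three families of parallel membranes, with membrane tensor $W$.

A laminate with normal $e$, fractions $t_j$ and resistivities $Z_j$ has the resistivity [14]

$$Z[J]=\min\Big\{\sum_jt_jZ_j[J_j]:\ \sum_jt_jJ_j=J,\ \ J_j\cdot e=J\cdot e\Big\}. \tag{11}$$

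Take $e=e_3$, and let $E$ be perpendicular to $e_3$. The partial Legendre transform

$$\Phi_Z(J_3,E)=\min_{J_1,J_2}\big(Z[J]-2E\cdot J\big)$$

determines $Z$. Here $J_1,J_2,J_3$ are the components of $J$. Equation (11) is equivalent to $\Phi_Z=\sum_jt_j\Phi_{Z_j}$.

**Proposition.** *Let $d_k\in\mathbb R^3$ and $\lambda_k\ge0$. The function*

$$Z(y)=K^{-1}+\sum_{k=1}^m\frac{d_kd_k^{\mathsf T}}{y+\lambda_k} \tag{12}$$

*is a limit of laminates of laminates of elementary materials. Their geometry is independent of $y$, and their mean value of $W$ tends to $\sum_kd_kd_k^{\mathsf T}$.*

*Proof.* The substitution $J=K^{1/2}J'$ preserves the form of (11) and only changes the normal. We may therefore take $K=\mathbf 1$.

Consider a Euclidean space containing $\mathbb R^3$, with orthogonal projection $\Pi$ onto $\mathbb R^3$. We call its other dimensions *hidden*. For a nonnegative quadratic form $H$ on this space, define

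$$Z_H(y)[J]=\min\{|X|^2+H[X]/y:\ \Pi X=J\}.$$

Let $W_H$ be the restriction of $H$ to $\mathbb R^3$. If $H$ is positive definite and there are no hidden dimensions, $Z_H$ is elementary. The function (12) equals $Z_H$ for

$$H[(J,x)]=\sum_k\big(d_k\cdot J-\sqrt{\lambda_k}\,x_k\big)^2,$$

and then $W_H=\sum_kd_kd_k^{\mathsf T}$. Both $Z_H$ and $W_H$ are continuous in $H$. It suffices to treat a dense set of positive definite forms.

*A family of layers.* Choose an orthonormal frame $e_1,e_2,e_3$ of $\mathbb R^3$. Let $(f_k)$ be an orthonormal basis of the orthogonal complement of $e_3$ in the whole space, chosen to diagonalize the restriction of $H$. For $X=J_3e_3+\sum_kx_kf_k$, completing squares gives

$$H[X]=h_0J_3^2+\sum_kh_k(x_k+\beta_kJ_3)^2,\qquad h_0,h_k>0 .$$

The vectors $v_k=\Pi f_k$ lie in the plane of $e_1,e_2$. They satisfy $\sum_kv_kv_k^{\mathsf T}=\mathbf 1_2$, the identity of that plane. Thus $(1,\dots,1)$ belongs to the polyhedron

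$$\mathcal P=\Big\{w:\ w_k\ge0,\ \ \sum_kw_kv_kv_k^{\mathsf T}=\mathbf 1_2\Big\}.$$

For $w\in\mathcal P$, discard the coordinates with $w_k=0$ and define

$$|X|_w^2=J_3^2+\sum_kw_kx_k^2,\qquad H_w[X]=h_0J_3^2+\sum_kw_kh_k(x_k+\beta_kJ_3)^2 .$$

By the definition of $\mathcal P$, the map $J\mapsto(J_3,(v_k\cdot J)_k)$ embeds $\mathbb R^3$ isometrically in this weighted space. Its adjoint is $\Pi_wX=J_3e_3+\sum_kw_kx_kv_k$. So $H_w$ is again a positive definite form of the kind considered above. We have

$$W_{H_w}[J]=h_0J_3^2+\sum_kw_kh_k(v_k\cdot J+\beta_kJ_3)^2,$$

$$\Phi_{Z_{H_w}}(J_3,E)=\Big(1+\frac{h_0}y\Big)J_3^2+\sum_kw_k\min_{x\in\mathbb R}\Big\{x^2+\frac{h_k}y(x+\beta_kJ_3)^2-2x\,v_k\cdot E\Big\}.$$

Both expressions are affine in $w$. Any way of writing $(1,\dots,1)$ as a convex combination of points of $\mathcal P$ therefore expresses $Z_H$ as a laminate with normal $e_3$. This holds for all $y$ at once, and the mean of $W$ is preserved.

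*First layering.* After an arbitrarily small rotation of the basis $(f_k)$, which perturbs $H$, all $v_k$ are nonzero. Taking the trace shows that $\mathcal P$ is then bounded, so it is the convex hull of its vertices. It is defined by three scalar equations, so each vertex has at most three nonzero coordinates. Hence $Z_H$ is a laminate of materials with at most one hidden dimension.

*Second layering.* Write one of these materials as

$$H=\begin{pmatrix}B&q\\q^{\mathsf T}&h\end{pmatrix}\quad\text{on }\mathbb R^3\oplus\mathbb Re_4 .$$

If $q=0$, then $Z_H$ is elementary. Otherwise, choose a new frame with $e_1=q/|q|$ and with $e_2$ perpendicular to both $q$ and $Bq$. The restriction of $H$ to the span of $e_1,e_2,e_4$ then has the eigenvector $f_1=e_2$. Its other two eigenvectors lie in the span of $e_1,e_4$. They have nonzero components along $e_1$, because the off-diagonal entry $|q|$ is nonzero.

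In this frame, the equations of $\mathcal P$ reduce to

$$w_1=1,\qquad w_2|v_2|^2+w_3|v_3|^2=1 .$$

Thus $\mathcal P$ is a segment. Each endpoint has two nonzero coordinates, and so gives an elementary material. ∎

### E. From layers to cells

It is convenient to consider *structures* $(A,\Sigma,m)$. In (2), we replace $\sigma$ by a symmetric matrix field $A(x)$ and insert a weight $m(x)$ in the surface integral. Both are bounded above and below by positive constants.

The set $\Sigma$ may be empty, a smooth closed surface, or a finite union of disjoint closed plane rectangles, which we call *screens*. The bound (9) holds with $A^{-1}$ and $1/(my)$ in place of $\sigma^{-1}$ and $1/y$. Multiplying all lengths by a constant has the same effect as multiplying $m$ by that constant.

**Lemma 2 (continuity).** *Fix $\Sigma$.*

*(a) If $A_k$ H-converges to $A$ and $m_k\to m$ weakly-$*$ in $L^\infty(\Sigma)$, with common bounds, then the spectra converge.*

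*(b) If $\Sigma$ contains a set of screens $\Sigma_0$, and a constant weight on $\Sigma\setminus\Sigma_0$ tends to infinity, then the spectrum tends to that of the screens alone.*

**Lemma 3 (screens and convex cells).** *Let $A$ be a conductivity field on the unit cell, and let $0<\theta<1$. Let $W$ be constant and positive definite on each of finitely many disjoint open subsets of the unit cube, and zero elsewhere.*

*There are screens $\Sigma_\epsilon$ in these sets such that the spectrum of $(A,\Sigma_\epsilon,1/\epsilon)$ tends, as $\epsilon\to0$, to that of the membrane-free medium with local resistivity $A^{-1}+W/y$.*

*The same holds for the boundary $\Sigma'_\epsilon$ of a family of disjoint smooth convex cells. These cells fill a fraction tending to $\theta$ of each open set, and $\epsilon\int_{\Sigma'_\epsilon}nn^{\mathsf T}\to\int W$.*

**Lemma 4 (folding).** *Give the membrane of a tissue a bounded weight $m\ge1$. The resulting spectrum is a limit of spectra of ordinary tissues, obtained by displacements of the membrane which tend to zero. Their areas per period tend to $\int_\Sigma m$.*

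*Sufficiency in Theorem 2.* Approximate $N$ by finitely many atoms with the same total mass. Place the remaining mass $T-N([0,\infty))$ at a point $\Lambda\to\infty$, and split each atom into matrices of rank one. This reduces the problem to (12), with $K=\sigma\mathbf 1$ and $\sum_kd_kd_k^{\mathsf T}=T$.

By the Proposition, (H2) and Lemma 2(a), this function is a limit of spectra of periodic media with local resistivity $K^{-1}+W(x)/y$. The fields $W$ are piecewise constant and positive definite, and their means tend to $T$.

Apply Lemma 3 to obtain convex cells, and multiply all lengths by $1/\epsilon$ so that the weight becomes one. The complement of these disjoint convex cells is connected. We obtain tissues with the required limits of $Z$, $\theta$ and $T$. ∎

*Sufficiency in Theorem 1.* If $\sigma_i\neq\sigma_e$, increase the eigenvalues of $R^{-1}$ towards $\sigma_A$ until the second inequality in (4) becomes an equality. This must happen, since $\sigma_H<\sigma_A$. Call the resulting matrix $K$. If $\sigma_i=\sigma_e$, take $K=\sigma_e\mathbf 1$.

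The matrix $R-K^{-1}\ge0$ is the limit of $\Lambda(R-K^{-1})/(y+\Lambda)$ as $\Lambda\to\infty$. So $Z$ is a limit of functions (12). We approximate each of these in four steps.

1. By the Proposition, (H2), Lemma 2(a) and Lemma 3, approximate it by screens of weight $1/\epsilon\ge1$ in the uniform background $K$.

2. Keep the screens fixed. By (H3) and Lemma 2(a), replace the background by a fine mixture of the two fluids, with fraction close to $\theta$.

3. Attach to each screen a very thin smooth convex cell whose boundary contains that screen. By Vitali's covering theorem, approximate the intracellular phase elsewhere by finitely many disjoint closed balls. The conductivity changes on a set of arbitrarily small volume, so Lemma 2(a) applies.

4. Put membranes on the entire boundaries of these cells, with a large weight off the screens. By Lemma 2(b), the spectrum changes arbitrarily little. Remove all weights by Lemma 4.

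Before applying Lemma 4, we may divide all lengths and multiply all weights by the same large factor. This leaves the spectrum unchanged and makes the period as small as desired. ∎

## III. APPLICATION TO THE SPECTRAL SIGNATURE OF THE MEDIUM

In this section, we compare tissues with and without ionic diffusion.

### A. Warburg spectra without diffusion

For $0<\alpha<1$,

$$y^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{\lambda^{-\alpha}\,d\lambda}{y+\lambda}.$$

By Theorem 1, the isotropic law $z=R+C(g+i\omega c)^{-\alpha}$ is therefore attainable for every $C>0$ and every scalar $R$ allowed by (4). A point source $I$ in (1) gives $V=zI/(4\pi r)$. Where $\omega c\gg g$ and the second term dominates, such a medium filters power as $1/f^{2\alpha}$. The exponent can thus be set by geometry alone.

Theorem 2 gives a version with finite area. Take equal conductivities and $\alpha=1/2$, and cut the measure at the point $\Lambda$ where its trace has mass $S$, that is, $\sqrt\Lambda=\pi S/(6C)$. The resulting spectrum is attainable with area $S$. For $\operatorname{Re}y\ge0$, $y\ne0$, it differs from $\sigma^{-1}+C/\sqrt y$ by at most

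$$\frac C\pi\int_\Lambda^\infty\lambda^{-3/2}\,d\lambda=\frac{12\,C^2}{\pi^2S}.$$

### B. Models with ionic diffusion

We use an electroneutral model of the type studied by Mori and Peskin [22], linearized about a rest state which is uniform in each fluid. Species $k$ has charge $q_k\neq0$, rest concentration $n_k>0$ and diffusivity $D_k>0$. In each fluid, put

$$\kappa_k=\frac{q_k^2n_k}{k_B\Theta},\qquad \sigma_k=D_k\kappa_k,\qquad a_k=\frac{\kappa_k}{\sum_l\kappa_l},\qquad \sigma=\sum_k\sigma_k,$$

where $\Theta$ is the temperature.

Let $\phi_k$ be the perturbation of the electrochemical potential per unit charge. The corresponding charge density is $\kappa_k(\phi_k-V)$, so electroneutrality gives $V=\sum_ka_k\phi_k$. The channels may be selective, with conductances $g_k\ge0$ and $g=\sum_kg_k>0$. With $s=i\omega$, the equations are

$$s\kappa_k(\phi_k-V)=\nabla\cdot(\sigma_k\nabla\phi_k),\qquad \sigma_k\partial_n\phi_k=g_k[\![\phi_k]\!]+a_k\,sc\,[\![V]\!] .$$

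The second equation holds on each side of $\Sigma$.

For real $s>0$, these are the Euler equations of

$$\frac1{|Q|}\Big(\sum_k\int_Q\sigma_k|\nabla\phi_k|^2+\sum_k\int_\Sigma g_k[\![\phi_k]\!]^2\Big)+\frac s{|Q|}\Big(\sum_k\int_Q\kappa_k(\phi_k-V)^2+c\int_\Sigma[\![V]\!]^2\Big). \tag{13}$$

The admittivity $\Gamma^d(s)[\xi]$ is the minimum of (13) over fields with $\phi_k-\xi\cdot x$ periodic. Put $Z^d=(\Gamma^d)^{-1}$ and $\tau_m=c/g$.

**Theorem 4.** *Consider this model for any smooth periodic membrane separating the two fluids, with $0<\theta<1$. Let "attainable" refer to diffusion-free tissues with the same $\sigma_i,\sigma_e$ and $\theta$.*

*(a) There are a matrix $K$ satisfying (4) and a positive semidefinite measure $N^d$ such that*

$$Z^d(s)=K^{-1}+\int_{[0,\infty)}\frac{dN^d(r)}{s+r}.$$

*Moreover, $\Gamma^d(s)\ge\Gamma(0)$ for $s>0$, where $\Gamma$ is given by (2) for the same geometry.*

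*(b) There is an attainable $Z$ with $Z(g+i\omega c)=Z^d(i\omega)$ for all $\omega>0$ if and only if $N^d([0,1/\tau_m))=0$.*

*(c) There is always an attainable $Z$ such that, for all real $J$ and all $\omega>0$,*

$$\big|Z(g+i\omega c)[J]-Z^d(i\omega)[J]\big|\le\frac{|\operatorname{Im}Z^d(i\omega)[J]|}{\omega\tau_m}.$$

*(d) If $\sigma_i=\sigma_e$ and all species have the same diffusivity, the functions in (b) and (c) are also attainable with the same membrane tensor $T$.*

After a brief uniform current pulse, the mean field decays as $\int e^{-rt}dN^d(r)$. The condition in (b) says that no part of this decay is slower than $e^{-t/\tau_m}$.

*Proof.* (a) Write (13) as $a+sb$, with the potentials taken modulo a common constant. The form $b$ vanishes exactly when all $\phi_k$ equal $V$ and $V$ has no jump. On these states, $a$ is the energy of the two fluids without membranes. As before, $a+b$ is coercive, and Lemma 1 and (H3) give the representation.

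For the inequality, keep only the gradient terms in (13). Minimizing them separately for each species and each fluid gives $\Gamma(0)$.

(b) Under the stated condition,

$$Z(y)=K^{-1}+\int\frac{c\,dN^d(r)}{y+cr-g}$$

satisfies Theorem 1 and has the required values. Conversely, substituting $y=g+sc$ in (5) produces only rates $r=(g+\lambda)/c\ge1/\tau_m$. Analytic continuation and uniqueness of the Stieltjes transform give the condition.

(c) The function $Z(y)=Z^d(y/c)$ is attainable by Theorem 1. The difference to be estimated is at most

$$\frac1{\tau_m}\int\frac{dN^d(r)[J]}{|i\omega+r|\,|i\omega+r+1/\tau_m|}\le\frac1{\tau_m}\int\frac{dN^d(r)[J]}{\omega^2+r^2},$$

which is the stated bound.

(d) Here $\sigma_k=a_k\sigma$, so convexity gives $\sum_k\sigma_k|\nabla\phi_k|^2\ge\sigma|\nabla V|^2$. Hence $\Gamma^d(s)\ge\Gamma(sc)$. Since $K=\sigma\mathbf 1$, (10) gives $cN^d([0,\infty))\le T$, and Theorem 2 applies. ∎

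The condition in (b) can fail. Take parallel membranes at spacing $L$, identical fluids and a common diffusivity $D$. Let only species 1 cross the channels, with $0<a_1<1$. In a layer centered at $x=0$, the function $\phi_1-V$ is proportional to $\sinh(x\sqrt{s/D})$. The membrane conditions give

$$Z^d(s)=\frac1\sigma+\frac1L\Big(sc+\frac g{1+gZ_W(s)}\Big)^{-1},\qquad Z_W(s)=\frac{2(1-a_1)}{a_1\sigma}\,\frac{\tanh\big(\tfrac L2\sqrt{s/D}\big)}{\sqrt{s/D}}$$

in the normal direction.

The function $1+gZ_W$ vanishes at some $s$ between $-4\pi^2D/L^2$ and $-\pi^2D/L^2$, and there $Z^d=1/\sigma$. If $L>2\pi\sqrt{D\tau_m}$, this point lies in $(-1/\tau_m,0)$. The condition in (b) would force $Z^d>1/\sigma$ on that interval. So this spectrum is not attainable without diffusion.

### C. Synthesis and application to experimental data

Table 1 summarizes the characterizations.

| Prescribed | Assumptions | Exact conditions on (5) |
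|---|---|---|
| $\theta$ | any $\sigma_i,\sigma_e$ | $R^{-1}$ satisfies (4) |
| $\theta,\ T$ | $\sigma_i=\sigma_e=\sigma$ | $R=\sigma^{-1}\mathbf 1$ and $N([0,\infty))\le T$ |
| $\theta,\ \gamma_e$ | isotropy, $\sigma_i\le\sigma_e$ | $\gamma_e\le2\sigma_e(1-\theta)/(2+\theta)$ and $1/k_\theta\le z\le1/\gamma_e$ |

*Table 1. Limits of spectra of periodic tissues with identical passive membranes.*

To test a measured bulk spectrum for ionic diffusion, one may proceed as follows.

1. Fit (5) at $y=g+i\omega c$, under the conditions of the relevant row. The expression is linear in $R$ and $N$.
2. If the fit succeeds, the data and the prescribed quantities are compatible with a diffusion-free tissue. If it fails beyond the experimental error, no geometry of the model (2) explains them.

By Theorem 4(c), a large discrepancy due to diffusion can occur only at frequencies of order $1/(2\pi\tau_m)$ or below. For $\tau_m=20$ ms, this is about 8 Hz.

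There is also a limit on filtering which holds with or without diffusion. Assume isotropy and $\sigma_i\le\sigma_e$. For $\operatorname{Re}s\ge0$ and $r>0$, the number $1/(s+r)$ lies in the disc with diameter $[0,1/r]$. By Theorems 3 and 4(a), the resistivity at every real frequency therefore lies in the disc with diameter $[1/k_\theta,1/\gamma_e]$. Consequently,

$$\frac{\sup|z|}{\inf|z|}\le\frac{k_\theta}{\gamma_e},\qquad |\sin\arg z|\le\frac{k_\theta-\gamma_e}{k_\theta+\gamma_e}.$$

Theorem 3 shows that both bounds are optimal: take a single relaxation with $\lambda\gg g$.

Typical brain values are an extracellular fraction of 0.2 and a tortuosity of 1.6 [23]. They give $k_\theta/\gamma_e\le12.8$. A bulk $1/f$ power filter can then span a frequency ratio of at most $12.8^2\approx164$.

## IV. DISCUSSION

We have characterized the limits of the spectra of periodic tissues with identical passive membranes. At fixed volume fraction, the Stieltjes form and the high-frequency bound are the only constraints. A Warburg exponent is therefore not by itself evidence of ionic diffusion. Within the linearized electroneutral model, the spectral signature sought in [1] can nevertheless occur. It consists exactly of relaxations slower than the membrane time constant.

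The theorems describe what geometry permits, and the tissues constructed need not resemble cortex. They contain extremely narrow clefts. In Theorem 2, their periods also grow without bound. Lemma 4 allows size to be exchanged for area: dividing the period by $m$ and folding preserves the spectrum in the limit, and multiplies $S$ by $m^2$. Further anatomical information can reduce the attainable set.

We have not determined the attainable set at fixed area for unequal conductivities, or at fixed area and tortuosity together. The results concern the bulk law (1). They do not address the impedance near a single channel or the monopolar sources also discussed in [1]. Finally, slow channel kinetics or membranes with longer time constants can produce slow relaxations, and must be excluded before such a relaxation is attributed to diffusion.

## APPENDIX

### 1. Proof of Lemma 2

Every screen is part of the boundary of a thin smooth convex body. The space $H^1(Q\setminus\Sigma)$ is then the space for these closed surfaces, restricted to functions with no jump off the screens. Coercivity and compactness of traces therefore hold for both kinds of $\Sigma$.

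(a) The minimizers $u_k$, normalized to mean zero, are bounded in $H^1(Q\setminus\Sigma)$. Along a subsequence, $u_k\rightharpoonup u$ and the jumps converge in $L^2(\Sigma)$. By (H1),

$$A_k(\xi+\nabla u_k)\rightharpoonup A(\xi+\nabla u).$$

We can thus pass to the limit in the weak Euler equation, and $u$ is the minimizer for $(A,\Sigma,m)$. Since $\Gamma_k\xi$ is the mean of $A_k(\xi+\nabla u_k)$, it converges to $\Gamma\xi$.

(b) The minimum increases with the weight and is bounded by the minimum for $\Sigma_0$. A weak limit of minimizers has no jump on $\Sigma\setminus\Sigma_0$. Lower semicontinuity gives the reverse inequality. ∎

### 2. Proof of Lemma 3

*Geometry.* On each of the open sets $U$, write $W=\sum_{j=1}^3\nu_jn_jn_j^{\mathsf T}$, with $\nu_j>0$ and $(n_j)$ orthonormal. Choose $t\in(0,1)$ such that $(1-(1-2t)^3)/2=\theta$. Consider the planes

$$x\cdot n_j\in\frac{2\epsilon}{\nu_j}\big(\mathbb Z+\{0,t\}\big),\qquad j=1,2,3 .$$

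Family $j$ has $\nu_j/\epsilon$ planes per unit length. The planes cut space into boxes. Call a box *odd* if an odd number of its three coordinate intervals correspond to $(0,t)$ modulo $\mathbb Z$.

Odd boxes fill a fraction $\theta$ of space. Every face belongs to exactly one odd box, and two odd boxes can meet only along edges. Keep the odd boxes whose closures lie in $U$.

For small $\delta>0$, remove from each of their faces the points at distance less than $\delta$ from its boundary. The remaining rectangles are the screens $\Sigma_\epsilon$.

To obtain the cells, replace a box $\{|x_j|\le l_j\}$ by

$$\Big\{\sum_j\chi(|x_j|-l_j+\delta)\le1\Big\},$$

where $\chi$ is smooth and convex, vanishes on $(-\infty,0]$, and satisfies $\chi(\delta)=1$. This smooth convex body lies in the box, avoids its edges, and has the six screens in its boundary. The cells are therefore disjoint. By convexity, their area is at most that of the boxes. So the area of $\Sigma'_\epsilon\setminus\Sigma_\epsilon$ tends to zero with $\delta$.

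Segments have zero capacity in $\mathbb R^3$. For fixed $\epsilon$, there are thus cutoffs $0\le\eta\le1$ which vanish within distance $2\delta$ of all retained edges and tend to 1 in $H^1$ as $\delta\to0$. Choose $\delta=\delta(\epsilon)$ so small that $\|1-\eta\|_{H^1}$, and all areas and volumes changed by the trimming and rounding, tend to zero.

The volume fraction of cells in $U$ then tends to $\theta$. By Riemann sums, for either surface and any continuous field $J$,

$$\epsilon\int_{\Sigma}(J\cdot n)^2\longrightarrow\int_QW[J]. \tag{14}$$

This gives the assertion on the membrane tensor.

*Upper bound on the resistivity.* By (9) and (14),

$$\limsup Z_\epsilon(y)[\bar J]\le\int_Q(A^{-1}+W/y)[J]$$

for every smooth periodic divergence-free $J$ with mean $\bar J$. Such fields are dense among the square-integrable ones. By Thomson's principle, the infimum of the right side is the resistivity of the membrane-free medium.

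*Upper bound on the admittivity.* Let $u$ be smooth and periodic, and let $p$ be a smooth vector field with compact support in the union of the sets $U$. Let $\psi_j$ be a bounded periodic function with slope $-\nu_j$ and unit upward jumps at $(2/\nu_j)(\mathbb Z+\{0,t\})$. On each $U$, put

$$u_\epsilon=u+\epsilon\,\eta\sum_j(p\cdot n_j)\,\psi_j(x\cdot n_j/\epsilon),$$

and put $u_\epsilon=u$ elsewhere.

For small $\epsilon$, this function jumps only on the screens, so it is admissible for both surfaces. Its jumps are $\epsilon\eta\,p\cdot n_j$, and its gradient off the screens tends to $\nabla u-Wp$ in $L^2$. Hence

$$\limsup\Gamma_\epsilon(y)[\xi]\le\int_Q\big(A[\xi+\nabla u-Wp]+yW[p]\big).$$

The pointwise minimum over $p$ is $(A^{-1}+W/y)^{-1}[\xi+\nabla u]$. By density, the infimum over $p$ and $u$ is the admittivity of the membrane-free medium. Since $Z_\epsilon=\Gamma_\epsilon^{-1}$, the two bounds prove convergence. ∎

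### 3. Proof of Lemma 4

The increase of interfacial conductance by corrugation is known [24]. We give the short argument needed here.

Cover $\Sigma$, up to a null set, by finitely many disjoint coordinate patches. On each patch, choose a coordinate $t$ and a smooth compactly supported amplitude $\alpha$. Put $h_k=k^{-1}\alpha\sin(kt)$.

In normal coordinates $(x,r)$ near $\Sigma$, consider the map

$$(x,r)\mapsto\big(x,\ r+h_k(x)\zeta(kr)\big).$$

Here $\zeta$ is smooth with compact support, $\zeta(0)=1$, and $|\alpha\zeta'|\le1/2$. For large $k$, these maps are uniformly bi-Lipschitz diffeomorphisms of $Q$. They equal the identity outside a layer of width $O(1/k)$, and they send the tissue to a tissue.

Pull back the total potential $\xi\cdot x+u$ of the deformed tissue. This gives a structure $(A_k,\Sigma,m_k)$ with common bounds, in which $A_k\to\sigma\mathbf 1$ almost everywhere. The weight is the surface Jacobian:

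$$m_k=\sqrt{1+|\nabla h_k|^2}+O(1/k)\ \overset{*}{\rightharpoonup}\ \frac1{2\pi}\int_0^{2\pi}\sqrt{1+\alpha^2|\nabla t|^2\cos^2\varphi}\ d\varphi .$$

The last expression increases continuously from 1 to infinity with $|\alpha|$. Suitable amplitudes therefore make it approximate $m$ boundedly and almost everywhere. Two applications of Lemma 2(a) give convergence of the spectra. The areas are $\int_\Sigma m_k$, and they converge as stated. ∎

### 4. Proof of Theorem 3

*Necessity.* Theorem 1 gives (5) and $z\ge1/k_\theta$. The inequality $\Gamma(0)\le\Gamma(y)$ gives $z\le1/\gamma_e$. Also, $\Gamma(0)$ does not depend on $\sigma_i$ and is bounded by the conductivity without membranes. It therefore satisfies (4) for every $\sigma_i>0$. Letting $\sigma_i\to0$ gives the bound on $\gamma_e$, which is equivalent to $2F(\gamma_e)\ge\theta$.

*Sufficiency.* We use the coated spheres of Hashin and Shtrikman [18]. Consider a ball with a shell of conductivity $\sigma_e$ and a concentric core of conductivity $\gamma_1$, occupying a fraction $f$ of the ball. It leaves a uniform exterior field undisturbed in a medium of conductivity $\gamma$ if $F(\gamma)=fF(\gamma_1)$.

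Put $f=2F(\gamma_e)<1$. Since $F(0)=1/2$, an insulating core gives $\gamma=\gamma_e$. By lowering $\gamma_e$ slightly and passing to the limit at the end, we may assume that $f>\theta$ and $\sup z<1/\gamma_e$. Define $z_1$ by

$$F(1/z)=f\,F(1/z_1).$$

For $y>0$, the assumptions give $(\theta/f)F(\sigma_i)\le F(1/z_1)<1/2$. Thus $1/k_{\theta/f}\le z_1<\infty$.

The map $z\mapsto z_1$ is a real Möbius map which preserves the upper half-plane. So $z_1$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$, and $\operatorname{Im}z_1\le0$ when $\operatorname{Im}y>0$. These properties characterize the nonzero scalar functions of the form (5) with $R\ge0$ ([25], Chapter 7). For every $\eta>0$, the function $z_1+\eta/y$ therefore satisfies Theorem 1 with fraction $\theta/f$.

Let $\gamma_\eta(y)$ be the coated-sphere conductivity for this core resistivity. It tends to $1/z(y)$ as $\eta\to0$. For fixed $\eta$, it tends to $\gamma_e$ as $y\to0$.

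Fill the unit cube, up to a null set, with a sequence of disjoint coated balls. Keep finitely many, and put extracellular fluid elsewhere. If the filling had conductivity $\gamma_\eta(y)$ instead, the effective conductivity would be exactly $\gamma_\eta(y)$. As more balls are kept, both media converge almost everywhere to the same limit. By Lemma 2(a), the effective conductivity with fluid filling tends to $\gamma_\eta(y)$.

The four steps in the proof of Theorem 1 are local, by (H1) and Lemma 3. Carry them out inside the cores only. We obtain tissues with volume fractions tending to $\theta$, and with $\Gamma_k(y)\to\gamma_\eta(y)\mathbf 1$.

All cells lie in the cores. Making the cores insulating, and lowering the conductivity between the balls to $\gamma_e$, can only decrease the energy. Hence

$$\gamma_e\mathbf 1\le\Gamma_k(0)\le\Gamma_k(y).$$

Letting $k\to\infty$ and then $y\to0$ shows that $\Gamma_k(0)\to\gamma_e\mathbf 1$. Finally, let $\eta\to0$. ∎
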